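\documentclass[conference]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{enumitem}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\bs}[1]{\boldsymbol{#1}}

\begin{document}

\title{Eight Users Suffice for Nonlinear Codes to Outperform Linear Codes in Unicast Index Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sharififar, Sadeghi and Aboutorab (2021) gave a unicast index coding (UIC) instance with 36 users whose broadcast rate no linear code achieves. Linear codes are optimal for every UIC instance with at most five users (Ong, 2017). In this paper, we construct a UIC instance with only eight users that requires nonlinear coding, so the least possible number of users is six, seven or eight. For zero-error decoding and messages of equal length, the optimal vector linear rate of our instance is exactly $17/4$ over every finite field, whereas its broadcast rate lies between $29/7$ and $4.23$. The lower bound $17/4$ holds for every encoder that is a homomorphism of finite abelian groups. The gain therefore does not come from a conflict between field characteristics. It comes from the fact that the sum of two independent random variables can have less entropy than their difference. The nonlinear codes have long blocks and are obtained by a probabilistic argument.
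\end{abstract}

\section{Introduction}

In the index coding problem of Birk and Kol \cite{Birk1998}, a server broadcasts to several users over a noiseless channel. Every user wants one message and already holds some of the others. The broadcast rate is the least number of transmitted symbols per message symbol that lets all users decode. An instance is called a unicast index coding (UIC) instance if each message is wanted by exactly one user, and a groupcast instance if a message may be wanted by several.

Bar-Yossef \textit{et al.} \cite{BarYossef2011} characterized the best scalar linear codes, and Lubetzky and Stav \cite{Lubetzky2009} showed that nonlinear codes can be far shorter than these. For vector linear codes, the first separation was found in network coding by Dougherty, Freiling and Zeger \cite{Dougherty2005}. It was carried over to groupcast index coding in \cite{Rouayheb2010,Effros2015}, and to UIC with unequal message rates in \cite{Maleki2014}. Blasiak, Kleinberg and Lubetzky \cite{Blasiak2011} obtained groupcast instances in which the gap grows polynomially with the number of messages. The dependence of the vector linear rate of a graph on the field is studied further in \cite{Blasiak2013,Bukh2019}.

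Sharififar, Sadeghi and Aboutorab \cite{Sharififar2021} treated the broadcast rate of small UIC instances. They joined a 10-user instance, for which optimal linear codes need characteristic two, to a 26-user instance, for which characteristic two fails. Their 36-user example is the smallest UIC instance requiring nonlinear coding that we know of in the literature. Their later examples, based on characteristic three, have 87 and 91 users \cite{Sharififar2022}. In the other direction, Ong \cite{Ong2017} proved that linear codes achieve the broadcast rate of every UIC instance with at most five users.

\textbf{Question}: How many users must a UIC instance have before nonlinear coding is needed for its broadcast rate?

We show that eight users are enough, which leaves only six and seven undecided. Our instance is not a union of parts that prefer different fields, and its linear rate is the same over all finite fields. It is built on the V\'amos matroid, which violates the Ingleton inequality \cite{Ingleton1971}.

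The closest earlier use of this matroid is due to Sun and Jafar \cite{Sun2015}. They built from it an 11-user UIC instance, found its linear rate by the Ingleton inequality, and showed that Shannon-type inequalities do not determine its broadcast rate. Non-Shannon inequalities are also needed for a 10-vertex graph of Baber \textit{et al.} \cite{Baber2014}, and for the sum rate of a 9-user instance of Liu and Sadeghi \cite{Liu2019}. Those results are converse bounds, and whether nonlinear coding helps on the 10-vertex graph is left open in \cite{Baber2014}. Chan and Grant \cite{Chan2008} showed, by a general network construction, that violations of the Ingleton inequality can make abelian group network codes suboptimal.

Our task is to realize such a violation with only eight decoding constraints and equal message lengths. We use two known ideas. One is that the sum and the difference of independent random variables can have different entropies \cite{Ruzsa2009,Lapidoth2008}. The other, due to K\"orner and Marton \cite{Korner1979}, is to apply the same linear hash to two sources so that their sum can be recovered.

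\subsection{Summary of Contributions}
\begin{enumerate}[leftmargin=*]
\item We define a UIC instance $\I_8$ with eight users for which linear coding is insufficient. We also give a method that turns suitable sets of pairs of vectors into index codes for it (Section \ref{sec:main}).
\item We prove that the linear broadcast rate of $\I_8$ is $17/4$ over every finite field, and that no homomorphism of finite abelian groups does better (Section \ref{sec:linear}).
\item We prove that the broadcast rate of $\I_8$ is less than $4.23$ and at least $29/7$ (Section \ref{sec:nonlinear}).
\end{enumerate}

\section{System Model and Background}

\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, and $\F_q$ for the field of size $q$. Bold letters denote vectors and matrices, and $(\bs v,\bs w)$ is the concatenation of $\bs v$ and $\bs w$. In the argument of a set function, a string of digits stands for a set, so $f(357)=f(\{3,5,7\})$. A set function $f$ is submodular if $f(L)+f(M)\ge f(L\cap M)+f(L\cup M)$ for all $L,M$. Given two functions on a set $\Gamma$, we say that the first \emph{determines} the second on $\Gamma$ if any two elements of $\Gamma$ that agree under the first also agree under the second.

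\subsection{System Model}
There are $m$ users $u_1,\dots,u_m$ and $m$ messages $\bs x_1,\dots,\bs x_m\in\mathcal X^t$, where $\mathcal X$ is a finite alphabet with at least two letters. User $u_i$ wants $\bs x_i$ and knows $\bs x_j$ for all $j$ in its side information set $A_i\subseteq[m]\setminus\{i\}$. The instance is written $\I=\{A_i,\ i\in[m]\}$. The interfering message set of $u_i$ is $B_i=[m]\setminus(A_i\cup\{i\})$.

\subsection{General Index Code}
\begin{defn}[Index Code]
A $(t,r)$ index code for $\I$ is a map $\phi:\mathcal X^{mt}\to\mathcal X^r$ such that, for each $i$, the value of $\phi$ together with $(\bs x_j)_{j\in A_i}$ determines $\bs x_i$ on $\mathcal X^{mt}$. Its rate is $r/t$.
\end{defn}

\begin{defn}[$\beta_{\I}$: Broadcast Rate]
The broadcast rate $\beta_{\I}$ is the infimum of the rates of all index codes for $\I$.
\end{defn}

Decoding is thus free of error. The value of $\beta_{\I}$ does not depend on $\mathcal X$ \cite{Arbabjolfaei2018}.

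In intermediate steps we allow messages of unequal lengths. For $\bs d=(d_1,\dots,d_m)$, a $(\bs d,r)$ code is defined as above with $\bs x_i\in\mathcal X^{d_i}$. Using a $(\bs d,r)$ code and a $(\bs d',r')$ code side by side gives a $(\bs d+\bs d',r+r')$ code. A message can be shortened by fixing some of its symbols.

\subsection{Linear and Additive Index Codes}
\begin{defn}[$\lambda_{\I,q}$: Linear Broadcast Rate]
A code with $\mathcal X=\F_q$ is linear if $\phi$ is $\F_q$-linear. The infimum of the rates of such codes, over all $t$, is denoted by $\lambda_{\I,q}$. We put $\lambda_{\I}=\inf_q\lambda_{\I,q}$.
\end{defn}

\begin{defn}[Additive Index Code]
Let $G_1,\dots,G_m$ be nontrivial finite abelian groups, and let $H_i:G_i\to G$ be homomorphisms into a finite abelian group $G$. The encoder $\sum_iH_i(\bs x_i)$, where $\bs x_i\in G_i$, is an additive index code if its value and $(\bs x_j)_{j\in A_i}$ determine $\bs x_i$ for each $i$. Its rate is $\log|G|/\min_i\log|G_i|$.
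\end{defn}

Linear codes over finite fields, rings and modules are additive. So is a code that splits the messages into parts and encodes the parts linearly over different fields.

\section{Insufficiency of Linear Coding for a UIC Instance with Eight Users}\label{sec:main}

\begin{defn}[The Instance $\I_8$]
The instance $\I_8$ has eight users, with the following side information sets and interfering message sets.
\begin{equation}\label{eq:instance}
\begin{array}{c|l|l}
i & A_i & B_i\\ \hline
1 & \{2,7,8\} & \{3,4,5,6\}\\
2 & \{3,6,8\} & \{1,4,5,7\}\\
3 & \{4,5,6\} & \{1,2,7,8\}\\
4 & \{2,5,8\} & \{1,3,6,7\}\\
5 & \{6,7,8\} & \{1,2,3,4\}\\
6 & \{1,2,5\} & \{3,4,7,8\}\\
7 & \{3,4,8\} & \{1,2,5,6\}\\
8 & \{1,2,3,4\} & \{5,6,7\}
\end{array}
\end{equation}
\end{defn}

The sets $B_1,B_3,B_5,B_6,B_7$ are the five four-point planes of the V\'amos matroid on the pairs $\{1,2\}$, $\{3,4\}$, $\{5,6\}$, $\{7,8\}$. The remaining union of two pairs is $B_8\cup\{8\}$.

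\begin{thm}\label{thm:main}
For every prime power $q$,
\[
\beta_{\I_8}<4.23<\frac{17}{4}=\lambda_{\I_8,q},
\]
and every additive index code for $\I_8$ has rate at least $17/4$. The least number of users in a UIC instance $\I$ with $\beta_{\I}<\lambda_{\I}$ is six, seven or eight.
\end{thm}

\begin{proof}
The next two sections establish the following.
\begin{itemize}[leftmargin=*]
\item By Theorem \ref{thm:linear}, no additive code for $\I_8$ has rate below $17/4$, and a linear code of this rate exists over each $\F_q$.
\item By Theorem \ref{thm:nonlinear}, $\beta_{\I_8}<4.23$.
\end{itemize}
Hence eight users are enough. At least six are needed, because $\beta_{\I}=\lambda_{\I}$ for every UIC instance with at most five users \cite{Ong2017}.
\end{proof}

\subsection{Prerequisite Material for Theorems \ref{thm:linear} and \ref{thm:nonlinear}}

The optimal linear code and the nonlinear codes both come from Lemma \ref{lem:construction} below. We prepare for it with two simpler lemmas. The first is the standard covering argument that links index codes to storage codes \cite{Alon2008,Mazumdar2015}.

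\begin{defn}[Recoverable Set]
Let $V=\prod_{i\in[m]}\F_q^{d_i}$. A nonempty set $W\subseteq V$ is recoverable for $\I$ if $(\bs x_j)_{j\in A_i}$ determines $\bs x_i$ on $W$ for every $i$.
\end{defn}

\begin{lem}\label{lem:cover}
If $W\subseteq V$ is recoverable for $\I$, then $\I$ has a $(\bs d,r)$ code over the alphabet $\F_q$ with
\[
r\le \log_q\frac{|V|}{|W|}+\log_q(1+\ln|V|)+1.
\]
If $W$ is also a subspace, then $\I$ has a linear $(\bs d,r)$ code with $r=\log_q(|V|/|W|)$.
\end{lem}

\begin{proof}
Take $J=\lfloor (|V|/|W|)\ln|V|\rfloor+1$ independent uniformly random translates of $W$. A given point of $V$ lies in none of them with probability at most $e^{-J|W|/|V|}<1/|V|$. So some $J$ translates cover $V$. The server names a translate containing the message tuple, which takes $\lceil\log_qJ\rceil$ symbols. Every translate of $W$ is recoverable, so every user can decode. The bound on $r$ follows from $J\le(|V|/|W|)(1+\ln|V|)$. If $W$ is a subspace, the server instead sends the image of the message tuple in $V/W$.
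\end{proof}

\begin{lem}\label{lem:pad}
Over every $\F_q$, the instance $\I_8$ has a linear $(\bs d,5)$ code with $\bs d=(1,1,1,1,2,1,1,2)$.
\end{lem}

\begin{proof}
Let $x_i$ be the first symbol of message $i$, and let $x_5'$ and $x_8'$ be the second symbols of messages 5 and 8. The server sends
\begin{align*}
y_1&=x_2+x_3+x_8, & y_4&=x_5'+x_6,\\
y_2&=x_3+x_4+x_5, & y_5&=x_1+x_8',\\
y_3&=x_5+x_7+x_8.
\end{align*}
Users $u_1,u_2,u_3,u_6$ decode from $y_5,y_1,y_2,y_4$, respectively. User $u_5$ uses $y_3$ and $y_4$, and $u_8$ uses $y_1$ and $y_5$. User $u_4$ uses $y_2-y_1=x_4+x_5-x_2-x_8$, and $u_7$ uses $y_3-y_2=x_7+x_8-x_3-x_4$.
\end{proof}

\begin{defn}[Admissible Set]\label{def:adm}
Let $1\le\tau\le h\le k$ be integers. For $\bs P\in\F_q^{k\times N}$ and $\bs Q\in\F_q^{h\times N}$, let $\bs P'$ consist of the first $h$ rows of $\bs P$, and $\bs Q'$ of the first $\tau$ rows of $\bs Q$. A nonempty set $\Gamma$ of pairs $(\bs a,\bs b)\in\F_q^N\times\F_q^N$ is $(k,h,\tau)$-admissible if, for some $\bs P$ and $\bs Q$, the following hold on $\Gamma$:
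\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item $\bs{Qa}$ determines $\bs a$, and $\bs{Qb}$ determines $\bs b$;
\item $\bs P'\bs a$ determines $\bs a$;
\item $\bs P(\bs a+\bs b)$ determines $\bs a+\bs b$;
\item $(\bs P(\bs a-\bs b),\bs Q(\bs a-\bs b))$ determines $\bs a-\bs b$;
\item $(\bs a-\bs b,\bs Q'\bs b)$ determines $\bs b$.
\end{enumerate}
\end{defn}

\begin{lem}\label{lem:construction}
Let $\Gamma$ be $(k,h,\tau)$-admissible, and put
\[
p=\max\{k-h,\tau\},\qquad r_0=4k+5p+2h-\log_q|\Gamma|.
\]
Then $\I_8$ has a $(k+p,r)$ index code over the alphabet $\F_q$ with
\[
r\le r_0+\log_q(1+8k\ln q)+1.
\]
If $\Gamma$ is a subspace, then $\I_8$ has a linear $(k+p,r_0)$ index code.
\end{lem}

\begin{proof}
We define a set $W$, show that it is recoverable, and then equalize the message lengths.

\textbf{\textit{Step 1}}: Let $(\bs a,\bs b)$ range over $\Gamma$, let $\bs v$ range over $\F_q^k$, and let $\bs e,\bs e'$ range over $\F_q^{k-h}$. Let $\bs w$ range over the vectors of $\F_q^h$ whose first $\tau$ coordinates are zero. Define $W$ as the set of all tuples
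\begin{equation}\label{eq:W}
\left\{
\begin{aligned}
\bs x_1&=\bs v+\bs{Pa}-\bs{Pb},\\
\bs x_2&=(\bs w+\bs{Qa},\ \bs e+\bs e'),\\
\bs x_3&=\bs v+(\bs 0_h,\bs e),\\
\bs x_4&=(\bs w+\bs{Qb},\ \bs e),\\
\bs x_5&=\bs w+\bs{Qa}+\bs{Qb},\\
\bs x_6&=\bs v+\bs{Pa},\\
\bs x_7&=\bs v-\bs{Pb},\\
\bs x_8&=(\bs w,\ \bs e'),
\end{aligned}
\right.
\end{equation}
where $\bs 0_h$ is the zero vector of length $h$, and the $\tau$ leading zeros of $\bs x_8$ are omitted. The block lengths are
\[
\bs d=(k,k,k,k,h,k,k,k-\tau),
\]
so $\log_q|V|=7k+h-\tau\le 8k$.

The tuple determines its parameters. Indeed, $\bs x_8$ gives $\bs w$ and $\bs e'$. Then $\bs x_2$ and $\bs x_4$ give $\bs a,\bs b,\bs e$ by (C1), and $\bs x_3$ gives $\bs v$. Thus $\log_q|W|=\log_q|\Gamma|+3k-h-\tau$, and
\begin{equation}\label{eq:codim}
\log_q\frac{|V|}{|W|}=4k+2h-\log_q|\Gamma|.
\end{equation}
If $\Gamma$ is a subspace, so is $W$.

\textbf{\textit{Step 2}}: We check, user by user, that $W$ is recoverable.
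\begin{itemize}[leftmargin=*]
\item User $u_1$ knows $\bs x_2,\bs x_7,\bs x_8$. It gets $\bs{Qa}$ from $\bs x_2$ and $\bs x_8$, and then $\bs a$ by (C1). Now $\bs x_1=\bs x_7+\bs{Pa}$.
\item User $u_2$ knows $\bs x_3,\bs x_6,\bs x_8$. The first $h$ coordinates of $\bs x_6-\bs x_3=\bs{Pa}-(\bs 0_h,\bs e)$ are $\bs P'\bs a$, which gives $\bs a$ by (C2). The other coordinates then give $\bs e$. Now $\bs x_2=(\bs w,\bs e')+(\bs{Qa},\bs e)$.
\item User $u_3$ knows $\bs x_4,\bs x_5,\bs x_6$. It gets $\bs e$ and $\bs{Qa}$ from $\bs x_4$ and $\bs x_5$, and then $\bs a$ by (C1). Now $\bs x_3=\bs x_6-\bs{Pa}+(\bs 0_h,\bs e)$.
\item User $u_4$ knows $\bs x_2,\bs x_5,\bs x_8$. It gets $\bs{Qa}$ and $\bs e$ from $\bs x_2$ and $\bs x_8$. Now $\bs x_4=(\bs x_5-\bs{Qa},\bs e)$.
\item User $u_5$ knows $\bs x_6,\bs x_7,\bs x_8$. Since $\bs x_6-\bs x_7=\bs P(\bs a+\bs b)$, it gets $\bs a+\bs b$ by (C3). Now $\bs x_5=\bs w+\bs Q(\bs a+\bs b)$.
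\item User $u_6$ knows $\bs x_1,\bs x_2,\bs x_5$. It gets $\bs{Qb}$ from $\bs x_2$ and $\bs x_5$, and then $\bs b$ by (C1). Now $\bs x_6=\bs x_1+\bs{Pb}$.
\item User $u_7$ knows $\bs x_3,\bs x_4,\bs x_8$. It gets $\bs e$ and $\bs{Qb}$ from $\bs x_4$ and $\bs x_8$, and then $\bs b$ by (C1). Now $\bs x_7=\bs x_3-(\bs 0_h,\bs e)-\bs{Pb}$.
\item User $u_8$ knows $\bs x_1,\dots,\bs x_4$. It gets $\bs e$, $\bs e'$ and $\bs Q(\bs a-\bs b)$ from $\bs x_2$ and $\bs x_4$. Next it gets $\bs v$ from $\bs x_3$, and $\bs P(\bs a-\bs b)$ from $\bs x_1$. This gives $\bs a-\bs b$ by (C4). The first $\tau$ coordinates of $\bs x_4$ are $\bs Q'\bs b$, so (C5) gives $\bs b$. Finally, $\bs x_4$ gives $\bs w$, and hence $\bs x_8$.
\end{itemize}

\textbf{\textit{Step 3}}: Apply Lemma \ref{lem:cover} to $W$, and use the resulting code side by side with $p$ copies of the code in Lemma \ref{lem:pad}. This adds $5p$ transmissions. Message 5 now has length $h+2p\ge k+p$, and message 8 has length $k-\tau+2p\ge k+p$. All other messages have length $k+p$. Fix the surplus symbols to zero, which preserves linearity. Both claims now follow from \eqref{eq:codim}.
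\end{proof}

\section{The Linear Broadcast Rate of $\I_8$}\label{sec:linear}

\begin{thm}\label{thm:linear}
Every additive index code for $\I_8$ has rate at least $17/4$, and $\lambda_{\I_8,q}=17/4$ for every prime power $q$.
\end{thm}

Proposition \ref{prop:linach} gives the code, and Proposition \ref{prop:linconv} gives the lower bound.

\begin{prop}\label{prop:linach}
Over every $\F_q$, the instance $\I_8$ has a linear $(4,17)$ index code.
\end{prop}

\begin{proof}
Take $N=k=3$, $h=2$ and $\tau=1$. Let $\Gamma$ be the four-dimensional space of all pairs $\bs a=(a_1,a_2,0)$, $\bs b=(b_1,0,b_3)$. Let $\bs P$ be the identity, and let $\bs Q$ map $(z_1,z_2,z_3)$ to $(z_1,z_2+z_3)$.

Then $\bs{Qa}=\bs P'\bs a=(a_1,a_2)$ and $\bs{Qb}=(b_1,b_3)$, which gives (C1) and (C2). Conditions (C3) and (C4) hold because $\bs P$ is injective. Condition (C5) holds because $\bs Q'\bs b=b_1$ and the last coordinate of $\bs a-\bs b$ is $-b_3$. Lemma \ref{lem:construction} applies with $p=1$ and $r_0=12+5+4-4=17$.
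\end{proof}

\begin{prop}\label{prop:linconv}
If an additive index code for $\I_8$ has rate $R$, then $R\ge17/4$.
\end{prop}

\begin{proof}
We work with the characters that the users can evaluate without interference. For a linear code, this is the familiar step of passing to the transposed code.

\textbf{\textit{Step 1}}: We attach a submodular function to the code. Put $N_i=\sum_{j\in B_i}H_j(G_j)$. The map $G_i\to G/N_i$ induced by $H_i$ is injective. Otherwise some message tuple supported on $\{i\}\cup B_i$, with $\bs x_i\ne0$, would be encoded as zero, and $u_i$ could not tell it from the zero tuple.

Let $K_i$ be the group of characters of $G$ that are trivial on $N_i$. Let $\pi_j$ be the homomorphism $\chi\mapsto\chi\circ H_j$ from the characters of $G$ to the characters of $G_j$. A character of a subgroup of a finite abelian group extends to the whole group. Since $G_j$ embeds in $G/N_j$, it follows that $|\pi_j(K_j)|=|G_j|$. On the other hand, $\pi_j$ is trivial on $K_i$ whenever $i$ belongs to $D_j=\{i: j\in B_i\}$. From \eqref{eq:instance},
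\begin{align*}
D_1&=\{2,3,4,5,7\}, & D_5&=\{1,2,7,8\},\\
D_2&=\{3,5,7\}, & D_6&=\{1,4,7,8\},\\
D_3&=\{1,4,5,6\}, & D_7&=\{2,3,4,6,8\},\\
D_4&=\{1,2,5,6\}, & D_8&=\{3,6\}.
\end{align*}
For $L\subseteq[8]$, let $K_L$ be the group generated by the $K_i$ with $i\in L$, and set
\[
f(L)=\frac{\log|K_L|}{\min_i\log|G_i|}.
\]
Then $f$ is monotone, $f(\emptyset)=0$ and $f([8])\le R$. It is submodular because
\[
|K_L|\,|K_M|=|K_L\cap K_M|\,|K_{L\cup M}|\ge|K_{L\cap M}|\,|K_{L\cup M}|.
\]
If $L\subseteq D_j$, then the restriction of $\pi_j$ to $K_{L\cup\{j\}}$ has an image of size $|G_j|$ and a kernel containing $K_L$. Therefore
\begin{equation}\label{eq:step}
f(L\cup\{j\})\ge f(L)+1\qquad\text{whenever } L\subseteq D_j.
\end{equation}

\textbf{\textit{Step 2}}: We apply \eqref{eq:step} repeatedly, adding elements in the order shown. Starting from the set on the left and using $f\le R$ gives
\begin{equation}\label{eq:upper}
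\begin{aligned}
f(357)&\le R-2 &&\text{(add $2,1$)},\\
f(156)&\le R-2 &&\text{(add $4,3$)},\\
f(1278)&\le R-1 &&\text{(add $5$)},\\
f(1478)&\le R-1 &&\text{(add $6$)}.
\end{aligned}
\end{equation}
Starting from the empty set and using monotonicity gives
\begin{equation}\label{eq:lower}
\begin{aligned}
f(5)&\ge1 &&\text{(add $5$)},\\
f(17)&\ge2 &&\text{(add $7,1$)},\\
f(12478)&\ge4 &&\text{(add $2,4,7,1$)},\\
f(135678)&\ge4 &&\text{(add $6,3,8,7$)}.
\end{aligned}
\end{equation}

\textbf{\textit{Step 3}}: By submodularity,
\begin{align*}
f(357)+f(156)&\ge f(5)+f(13567),\\
f(1278)+f(1478)&\ge f(178)+f(12478),\\
f(13567)+f(178)&\ge f(17)+f(135678).
\end{align*}
When these are added, $f(13567)$ and $f(178)$ cancel. By \eqref{eq:upper} and \eqref{eq:lower}, what remains gives $4R-6\ge11$.
\end{proof}

\section{The Broadcast Rate of $\I_8$}\label{sec:nonlinear}

Define the constants
\begin{align*}
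\eta&=64+240\log_2\tfrac{16}{15}=86.346\ldots,\\
\rho&=\log_2226+225\log_2\tfrac{226}{225}=9.259\ldots.
\end{align*}

\begin{thm}\label{thm:nonlinear}
The broadcast rate of $\I_8$ satisfies
\[
\frac{29}{7}\le\beta_{\I_8}\le4+\frac{\eta-30}{4\eta-90-\rho}<4.23.
\]
\end{thm}

Since $86.3<\eta<86.4$ and $\rho<9.3$, the last fraction is less than $56.4/245.9<0.23$. The other two inequalities are Propositions \ref{prop:nonlin} and \ref{prop:zy}.

\begin{prop}\label{prop:nonlin}
There are index codes for $\I_8$ over the alphabet $\F_3$ whose rates come arbitrarily close to, or below, $4+(\eta-30)/(4\eta-90-\rho)$.
\end{prop}

\begin{proof}
We construct admissible sets and apply Lemma \ref{lem:construction}.

\textbf{\textit{Step 1}}: We choose a set of pairs with few sums and many differences. Let $n$ be a large integer, and put
\[
s=\left\lfloor\frac{(\eta-30-\rho)n}{\log_23}\right\rfloor,\qquad N=256n+s.
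\]
Call the first $256n$ coordinates of a vector in $\F_3^N$ its \emph{head}. Let $S$ be the set of vectors whose head consists of $16n$ ones and $240n$ zeros. The last $s$ coordinates are arbitrary. Let $\Gamma_0$ be the set of pairs $(\bs a,\bs b)\in S\times S$ whose heads have exactly $n$ ones in common. In the heads of such a pair, the patterns $00,01,10,11$ occur $225n,15n,15n,n$ times, respectively.

Let $\Sigma=\{\bs a+\bs b:(\bs a,\bs b)\in\Gamma_0\}$. The head of a sum has $225n$ zeros, $30n$ ones and $n$ twos. Because $1\neq-1$ in $\F_3$, the difference $\bs a-\bs b$ locates the patterns $01$ and $10$. Given the difference, it remains to choose the $n$ patterns $11$ among $226n$ positions, and the last $s$ coordinates of $\bs b$. Let $T$ be the number of these choices. Then
\begin{align*}
|S|&=\binom{256n}{16n}3^s, \qquad T=\binom{226n}{n}3^s,\\
|\Gamma_0|&=\frac{(256n)!}{(225n)!\,(15n)!\,(15n)!\,n!}\,3^{2s},\\
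|\Sigma|&=\frac{(256n)!}{(225n)!\,(30n)!\,n!}\,3^{s}.
\end{align*}
By Stirling's formula, the coefficients of the powers of 3 in $|S|$, $T$, $|\Gamma_0|$ and $|\Sigma|$ have binary logarithms $\eta n$, $\rho n$, $2\eta n$ and $(2\eta-30)n$, respectively, up to $O(\log n)$.

Now set
\begin{gather*}
h=\lceil\log_3|S|\rceil+2,\qquad k=\lceil\log_3|\Sigma|\rceil+2,\\
\tau=\lceil\log_3T\rceil+2.
\end{gather*}
Writing $\nu=n/\log_23$ and substituting the value of $s$, we obtain
\begin{equation}\label{eq:params}
\begin{aligned}
h&=(2\eta-30-\rho)\nu+O(\log n),\\
k&=(3\eta-60-\rho)\nu+O(\log n),\\
\tau&=(\eta-30)\nu+O(\log n),\\
\log_3|\Gamma_0|&=2h+O(\log n).
\end{aligned}
\end{equation}
In particular, $1\le\tau\le h\le k$ for large $n$.

\textbf{\textit{Step 2}}: We find a $(k,h,\tau)$-admissible set $\Gamma\subseteq\Gamma_0$ with $|\Gamma|\ge|\Gamma_0|/3$. Choose $\bs P\in\F_3^{k\times N}$ and $\bs Q\in\F_3^{h\times N}$ independently and uniformly at random. Call $(\bs a,\bs b)\in\Gamma_0$ \emph{bad} if some $(\tilde{\bs a},\tilde{\bs b})\in\Gamma_0$ satisfies one of the following:
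\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\tilde{\bs a}\ne\bs a$ and $\bs Q\tilde{\bs a}=\bs{Qa}$;
\item $\tilde{\bs b}\ne\bs b$ and $\bs Q\tilde{\bs b}=\bs{Qb}$;
\item $\tilde{\bs a}\ne\bs a$ and $\bs P'\tilde{\bs a}=\bs P'\bs a$;
\item $\tilde{\bs a}+\tilde{\bs b}$ and $\bs a+\bs b$ are distinct but have the same image under $\bs P$;
\item $\tilde{\bs a}-\tilde{\bs b}$ and $\bs a-\bs b$ are distinct but have the same images under both $\bs P$ and $\bs Q$;
\item $\tilde{\bs a}-\tilde{\bs b}=\bs a-\bs b$, $\tilde{\bs b}\ne\bs b$ and $\bs Q'\tilde{\bs b}=\bs Q'\bs b$.
\end{enumerate}
A uniformly random matrix with $j$ rows annihilates a given nonzero vector with probability $3^{-j}$. Fix $(\bs a,\bs b)$, and take a union bound over the distinct vectors that could collide. Each of (i)--(iii) has probability at most $|S|3^{-h}$. The probabilities of (iv), (v) and (vi) are at most $|\Sigma|3^{-k}$, $|S|^23^{-h-k}$ and $T3^{-\tau}$, respectively. Each of these six bounds is at most $1/9$, where for (v) we use $k\ge h$.

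So a given pair is bad with probability at most $2/3$. Hence, for some $\bs P$ and $\bs Q$, at least a third of the pairs are not bad. Let $\Gamma$ be the set of these pairs. Excluding (i) and (ii) gives (C1), and excluding (iii)--(vi) gives (C2)--(C5).

\textbf{\textit{Step 3}}: We compute the rate. By \eqref{eq:params},
\[
p=\max\{k-h,\tau\}=(\eta-30)\nu+O(\log n),
\]
and $2h-\log_3|\Gamma|=O(\log n)$. Lemma \ref{lem:construction} gives a $(t,r)$ index code with
\[
t=k+p=(4\eta-90-\rho)\nu+O(\log n)
\]
and $r\le4k+5p+O(\log n)=4t+p+O(\log n)$. Therefore
\[
\frac rt\le4+\frac{\eta-30}{4\eta-90-\rho}+O\!\left(\frac{\log n}{n}\right).\qedhere
\]
\end{proof}

\begin{rem}
The source of the gain can be read from the parameters. Ignore terms of order $\log n$, and let $(\bs a,\bs b)$ be uniform on $\Gamma_0$. In ternary units, $k=H(\bs a+\bs b)$ and $\tau=2h-H(\bs a-\bs b)$, and $s$ was chosen so that $p=k-h=\tau$. The rate $4+p/(k+p)$ is below $17/4$ exactly when $k>3p$, and
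\[
k-3p=2h-\tau-k=H(\bs a-\bs b)-H(\bs a+\bs b).
\]
This quantity is zero when $\bs a$ and $\bs b$ are independent and uniform on subspaces, as in Proposition \ref{prop:linach}. For our sparse vectors it is $(30-\rho)\nu>0$.
\end{rem}

The last proposition limits how much any other code can gain. It is not needed for Theorem \ref{thm:main}.

\begin{prop}\label{prop:zy}
Every index code for $\I_8$ has rate at least $29/7$.
\end{prop}

\begin{proof}
Given a $(t,r)$ code, let the message tuple be uniform on a largest set on which the encoder is constant. Let $g(L)$ be the entropy of $(\bs x_i)_{i\in L}$ divided by $t\log|\mathcal X|$, and put $\gamma=g([8])$. Then $\gamma\ge8-r/t$. The function $g$ is monotone and submodular, $g(\emptyset)=0$, and
\begin{equation}\label{eq:g}
\begin{aligned}
g(L\cup\{i\})&\le g(L)+1 &&\text{for all } L,i,\\
g(L\cup\{i\})&=g(L) &&\text{if } A_i\subseteq L.
\end{aligned}
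\end{equation}
The Zhang--Yeung inequality \cite{Zhang1998} states that any four finite random variables $A,B,C,D$ satisfy
\begin{align*}
2I(A;B)\le{}& I(C;D)+I(C;A,B)\\
&+3I(A;B\mid C)+I(A;B\mid D).
\end{align*}
Take $A=(\bs x_5,\bs x_6)$, $B=(\bs x_7,\bs x_8)$, $C=(\bs x_3,\bs x_4)$ and $D=(\bs x_1,\bs x_2)$. Expanding gives
\begin{align*}
&2g(56)+2g(78)+g(34)+g(1234)\\
&\qquad+4g(345678)+g(125678)\\
&\quad\le3g(3456)+3g(5678)+3g(3478)\\
&\qquad+g(1256)+g(1278).
\end{align*}
Each set on the right has the form $\{i\}\cup A_i$ with $|A_i|=3$, so its value is at most 3. Moreover, \eqref{eq:g} gives $g(3456)\le g(56)+1$, $g(5678)\le g(78)+1$ and $g(3478)\le g(34)+1$. So the right side is at most $2g(56)+2g(78)+g(34)+23$. On the left, $g(345678)=\gamma$ (add $2,1$) and $g(125678)=\gamma$ (add $4,3$). Thus
\[
g(1234)+5\gamma\le23.
\]
Next, $g(2358)=\gamma$ (add $4,7,1,6$), so $g(238)\ge\gamma-1$. Also $g(23468)=\gamma$ (add $7,5,1$) and $g(2368)=g(368)\le3$. Hence
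\begin{align*}
g(1234)&=g(12348)\ge g(2348)\\
&\ge g(238)+g(23468)-g(2368)\ge2\gamma-4.
\end{align*}
It follows that $7\gamma\le27$, and so $r/t\ge8-27/7=29/7$.
\end{proof}

\begin{rem}
Monotonicity, submodularity and \eqref{eq:g} alone give nothing better than $\beta_{\I_8}\ge4$. Any two of the seven sets $\{i\}\cup A_i$, $i\in[7]$, share at most two elements. So the function equal to 3 on these sets, and to $\min\{|L|,4\}$ on every other set $L$, is the rank function of a sparse paving matroid. It satisfies \eqref{eq:g} with $\gamma=4$. The need for non-Shannon inequalities, observed with 11, 10 and 9 users in \cite{Sun2015,Baber2014,Liu2019}, therefore arises already with eight.
\end{rem}

\section{Concluding Remarks}

We have shown that a UIC instance with eight users can require nonlinear coding for its broadcast rate, compared with 36 users in \cite{Sharififar2021}. The separation is by a fixed amount, at least $0.02$, at every block length of the linear code and over every finite field. It also holds against linear codes over finite rings and modules, an extension that \cite{Sharififar2021} suggested for its own instance.

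Two questions remain. We do not know whether an instance with six or seven users can require nonlinear coding. We also do not know the exact value of $\beta_{\I_8}$, which our bounds place between $4.14$ and $4.23$.

\end{document}
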